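# One Inequality for the Asymptotics of Sparse-Group Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the asymptotic theory for the Sparse-Group Independent Component Analysis (SG-ICA) estimator of Chen, Niu, Chen and He. The setting is theirs: fixed dimension, known source densities and classical regularity conditions. A single concavity inequality, used at different comparison points, gives their consistency theorem, their sparsity theorem (which needs a positive lasso weight) and a normal limit. The normal limit in their manuscript is false as printed, so we disprove it and prove a corrected form. The correction changes a sign and adds three requirements. The first is an irrepresentable condition, which is necessary given the other two. The second is $n\lambda_n^4\to0$ for the tuning parameter, which cannot be omitted in general. The third is a moment condition, which always holds for the normal inverse Gaussian sources of SG-ICA.

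**Keywords:** Penalized likelihood, Sparse-group lasso, One-step estimator, Irrepresentable condition

## 1 Introduction

Multivariate data are easier to model once they have been separated into independent factors, and the factors are easier to read when each involves few variables. Independent component analysis (Comon; 1994) serves the first purpose, and a penalty on the loading matrix serves the second, see Zhang et al. (2009). The SG-ICA method of Chen et al. (2018) combines a normal inverse Gaussian (NIG) likelihood with the sparse-group lasso (Simon et al.; 2013). Its main theoretical result has three parts: a rate of convergence, a sparsity property and a normal limit.

Results of this kind are usually proved in one of three ways. Fan and Li (2001), whom Chen et al. follow, use a separate argument for each part. They bound the criterion on a shrinking sphere, determine the signs of its partial derivatives, and expand the likelihood equations. A second approach passes to the limit in a rescaled criterion and applies a convergence theorem for minimizers (Hjort and Pollard; 1993; Knight and Fu; 2000). The support then needs an argument of its own, see Poignard (2016) for the sparse-group lasso and Hejný et al. (2025) for general losses. The third is the primal-dual witness method (Wainwright; 2009; Lee et al.; 2015; Loh and Wainwright; 2017). It solves a problem restricted to the true support, bounds the error of that solution, constructs a dual vector, and deduces that the restricted solution is the unique solution of the full problem.

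In this note we bound the difference of the criterion between two matrices, one of which has the true support. Taking that matrix to be the true one gives the rate. Taking it to be the other matrix with its spurious entries erased gives sparsity. Taking it to be one Newton step from the truth gives the normal limit. The comparison matrices are explicit, and the only property of the estimator we use is that its criterion value is at least theirs. No restricted problem, dual vector, optimality equation or limit theorem for minimizers is needed. The normal limit is obtained directly, without first proving the rate or recovering the support.

The ingredients have a history. Centred at the truth, our inequality is the familiar basic inequality for regularized M-estimators (Negahban et al.; 2012; Lee et al.; 2015), and we claim no novelty for that case. The bound on the penalty is weak decomposability (van de Geer; 2014), and the Newton step goes back to Le Cam (1956). The closest arguments are those of Bellec and Kuchibhotla (2019), who compare the estimator with the minimizer of a penalized quadratic approximation, and Hejný et al. (2025), who compare it with its projection onto a pattern space. Our contribution is to reduce the whole proof to one inequality with closed-form comparison points.

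Theorems 1 and 2 of Chen et al. are obtained at full strength. Their Theorem 3 cannot be proved, because it is false as printed. Besides a sign error, it refers to a $\sqrt n$-consistent maximizer that does not exist, a phenomenon known for the lasso in regression (Zou; 2006). We prove the sign-corrected statement under the further conditions C4 and C5 below. Condition C4 is of the irrepresentable type of Zhao and Yu (2006), Zou (2006) and Bach (2008). Our comments refer to the manuscript dated July 26, 2018.

Section 2 describes the estimator and states the three theorems. Section 3 explains why the third must be corrected, and Section 4 concludes. The theorems are proved in Appendices A.1 and A.2. The remaining appendices prove the negative results and check the conditions for NIG sources.

## 2 SG-ICA

### 2.1 Estimation of loading matrix

Let $\mathbf X_1,\dots,\mathbf X_n$ be IID with density $g(x,B^0)$, where $B^0\ne0$ is a $p\times p$ matrix and $p$ is fixed. We regard matrices as vectors of length $p^2$ with Euclidean norm $\|\cdot\|$, and write $b_j^\top$ for row $j$ of $B$. For $\lambda_n\ge0$ and $0\le\alpha\le1$, the penalized log-likelihood is

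$$\mathbf P(B)=l(B)-n\lambda_nR(B),$$

$$l(B)=\sum_{i=1}^n\log g(\mathbf X_i,B),\qquad R(B)=\alpha\sum_{j,k}|b_{jk}|+(1-\alpha)\sum_j\|b_j\|.$$

By the *NIG model* we mean

$$g(x,B)=|\det B|\prod_{j=1}^pf_j(b_j^\top x),$$

where $B^0$ is invertible and the $f_j$ are known NIG densities of unit variance (Barndorff-Nielsen; 1997). Chen et al. obtain an invertible matrix by perturbing the zero rows of the loading matrix. We allow any $g$ that satisfies the conditions below, and for such $g$ we also allow zero rows in $B^0$.

Let $V$ be the set of positions of the nonzero entries of $B^0$, and let $W$ be its complement. We write $B=(B_V,B_W)$ and $\mathbf b=B^0_V$. Near $B^0$, the partial derivatives of $R$ in the entries of $V$ form a smooth vector $s(B)$, with

$$s_{jk}(B)=\alpha\,\mathrm{sgn}(b_{jk})+(1-\alpha)\,b_{jk}/\|b_j\|,\qquad (j,k)\in V.$$

Put

$$\mathbf s=s(B^0),\qquad \mathbf c=\lambda_n\mathbf s,\qquad K=\lambda_n\frac{\partial s}{\partial B_V}(B^0),\qquad a_n=\max_{(j,k)\in V}|c_{jk}|.$$

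Since $\mathbf s\ne0$, the number $a_n$ is a fixed positive multiple of $\lambda_n$. For a vector $u$ indexed by $W$, let

$$G(u)=\alpha\sum_{(j,k)\in W}|u_{jk}|+(1-\alpha)\sum_{j:\,b_j^0=0}\|u_j\|.$$

Note that $G(u)\ge\alpha\|u\|$. Finally, the average score and the observed information are

$$\psi(B)=n^{-1}\nabla l(B),\qquad S=\psi(B^0),\qquad J_n=-\nabla\psi(B^0).$$

### 2.2 Asymptotic properties

We use three regularity conditions.

**C1.** The densities have a common support. The score $\nabla\log g(\mathbf X,B^0)$ has mean zero and finite covariance matrix $J=-E\,\nabla^2\log g(\mathbf X,B^0)$.

**C2.** The matrix $J$ is positive definite.

**C3.** In a neighbourhood of $B^0$, the third derivatives of $\log g(x,B)$ in $B$ exist and are bounded in absolute value by a function $M(x)$ with $EM(\mathbf X)<\infty$.

These are the conditions of Chen et al. in the form their proofs use, namely for the joint log-density and with $M$ integrable, as in Fan and Li (2001). All three hold automatically in the NIG model, see Appendix A.4. We write $I=J_{VV}$ and $I_n=(J_n)_{VV}$, so $I$ denotes an information matrix and not the identity.

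The first theorem gives the rate of convergence.

**Theorem 1.** *Assume C1 to C3. There is $\lambda_0>0$ such that, if $\lambda_n\le\lambda_0$ for large $n$, then with probability tending to 1 the function $\mathbf P$ has a local maximizer $\widehat B$, and*

$$\|\widehat B-B^0\|=O_P(n^{-1/2}+a_n).$$

*In the NIG model the conclusion holds for every sequence $\lambda_n\ge0$.*

Chen et al. assume that the second derivatives of the penalty tend to zero. This forces $\lambda_n\to0$ unless those derivatives vanish identically. The last sentence of the theorem covers that case in their model.

The other two theorems concern the regime

$$\alpha>0,\qquad\lambda_n\to0,\qquad\sqrt n\,\lambda_n\to\infty.\tag{1}$$

**Theorem 2.** *Assume C1 to C3 and (1). Let $\mathbf b^*=\mathbf b+O_P(n^{-1/2})$, or more generally $\mathbf b^*=\mathbf b+o_P(\lambda_n)$. For every $C>0$, with probability tending to 1, the unique maximizer of $u\mapsto\mathbf P(\mathbf b^*,u)$ over $\|u\|\le C/\sqrt n$ is $u=0$.*

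The requirement $\alpha>0$ is implicit in Chen et al. Suppose that $\alpha=0$ and that a nonzero row has a zero entry $(j,k)$. Then $\partial\mathbf P(B^0)/\partial b_{jk}=nS_{jk}$, which is nonzero with probability tending to 1, so the conclusion fails. If $\alpha=0$ and there is no such entry, then $G(u)\ge\|u\|$ and our proof still applies.

For the normal limit, put $\mathbf w=J_{WV}I^{-1}\mathbf s$ and consider two more conditions.

**C4.** $\mathbf w^\top u<G(u)$ for every $u\neq0$.

**C5.** $n\lambda_n^4\to0$, and the entries of $\nabla^2\log g(\mathbf X,B^0)$ have finite variance.

In the NIG model, C4 reads $\max|w_{jk}|<\alpha$ and C5 reduces to $n\lambda_n^4\to0$.

**Theorem 3.** *Assume C1 to C4 and (1). Let $\widehat B$ be the local maximizer of Theorem 1 and $\widehat{\mathbf b}=\widehat B_V$. Then $\widehat B$ has support $V$ with probability tending to 1, and*

$$(I_n+K)(\widehat{\mathbf b}-\mathbf b)+\mathbf c=S_V+O_P(\lambda_n^2).\tag{2}$$

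*If C5 also holds, then*

$$\sqrt n\,\{(I+K)(\widehat{\mathbf b}-\mathbf b)+\mathbf c\}\ \xrightarrow{d}\ N(0,I).\tag{3}$$

## 3 Necessity of the Corrections

Theorem 3 of Chen et al. asserts (3) with $K-I$ in place of $I+K$, without C4 or C5, for a $\sqrt n$-consistent local maximizer. The next result shows that this assertion always fails, and that changing the sign does not suffice.

**Proposition 1.** *Assume C1 to C3 and (1).*

*(a) No sequence of local maximizers of $\mathbf P$ is $\sqrt n$-consistent. For the maximizer of Theorem 1, $\sqrt n\,\|(K-I)(\widehat{\mathbf b}-\mathbf b)+\mathbf c\|\to\infty$ in probability.*

*(b) Under C5, the limit (3) holds if and only if C4 holds.*

The gap in the original proof is that it applies Theorem 2 at $\mathbf b^*=\widehat{\mathbf b}$, although Theorem 1 gives only $\widehat{\mathbf b}-\mathbf b=O_P(\lambda_n)$. Two examples show that the added conditions are real restrictions.

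**Example 1: C4 can hold or fail in the NIG model.** Let $p=2$, and let both sources $Z_1,Z_2$ have the same even NIG density $f$. Put $\chi_j=-(\log f)'(Z_j)$. Then $E\chi_j=EZ_j=0$ and $E\chi_jZ_j=1$, so $\kappa=E\chi_j^2\ge1$ by the Cauchy–Schwarz inequality. The score for entry $(j,k)$ is $\sigma_{jk}=\{(B^0)^{-1}\}_{kj}-\chi_jX_k$.

If $B^0$ is the identity, the off-diagonal scores are uncorrelated with the diagonal ones. Hence $\mathbf w=0$, and C4 holds for all $\alpha>0$.

If $B^0=\begin{bmatrix}1&0\\2&1\end{bmatrix}$, then

$$\sigma_{11}=1-\chi_1Z_1,\quad\sigma_{21}=-\chi_2Z_1,\quad\sigma_{22}=1-\chi_2Z_2-2\sigma_{21},\quad\sigma_{12}=-2\sigma_{11}-\chi_1Z_2.$$

The variable $\chi_1Z_2+\sigma_{21}/\kappa$ is uncorrelated with the first three scores. The regression coefficients of $\sigma_{12}$ on these scores are therefore $J_{WV}I^{-1}=(-2,1/\kappa,0)$. Since $s_{11}=1$ and $0<s_{21}\le1$, we get $|\mathbf w|=2-s_{21}/\kappa\ge1$. Thus C4 fails for every $\alpha$.

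**Example 2: the bound on $\lambda_n$ cannot be omitted.** Let $p=1$, $g(x,b)=b\,(2\pi)^{-1/2}e^{-b^2x^2/2}$ for $b>0$, and $B^0=1$. Conditions C1 to C4 and the moment condition in C5 hold, with $I=2$, $K=0$ and $\mathbf c=\lambda_n$. With $h=\widehat b-1$, the equation $\psi(\widehat b)=\lambda_n$ reads

$$2h+\lambda_n=\widehat b\,S+h^2/\widehat b.$$

Under (1), Theorem 1 then gives $h/\lambda_n\to-1/2$ in probability. The left side of (3) equals $\sqrt n\,S+\sqrt n\,\lambda_n^2\{1/4+o_P(1)\}+o_P(1)$. It converges to $N(0,2)$ only if $n\lambda_n^4\to0$.

## 4 Conclusion

Under C1 to C3, the consistency and sparsity theorems of SG-ICA follow from one inequality. Under the further conditions (1), C4 and C5, the same inequality gives the corrected normal limit. It does so by comparing the estimator with an explicit Newton step, which replaces the restricted problem and the optimality equations of the usual proofs. Like the original theory, these results concern a local maximizer with known source densities. They do not address estimation of the NIG parameters or selection of the number of factors.

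## References

Bach, F. R. (2008). Consistency of the group lasso and multiple kernel learning, *Journal of Machine Learning Research* **9**: 1179–1225.

Barndorff-Nielsen, O. (1997). Normal inverse Gaussian distributions and stochastic volatility modelling, *Scandinavian Journal of Statistics* **24**: 1–13.

Bellec, P. C. and Kuchibhotla, A. K. (2019). First order expansion of convex regularized estimators, arXiv:1910.05480.

Chen, Y., Niu, L., Chen, R.-B. and He, Q. (2018). Sparse-group independent component analysis with application to yield curves prediction, manuscript dated July 26, 2018.

Comon, P. (1994). Independent component analysis, a new concept?, *Signal Processing* **36**: 287–314.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties, *Journal of the American Statistical Association* **96**: 1348–1360.

Hejný, I., Wallin, J. and Bogdan, M. (2025). Asymptotic distribution of low-dimensional patterns induced by non-differentiable regularizers under general loss functions, arXiv:2506.12621.

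Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes, arXiv:1107.3806.

Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators, *Annals of Statistics* **28**: 1356–1378.

Le Cam, L. (1956). On the asymptotic theory of estimation and testing hypotheses, *Proceedings of the Third Berkeley Symposium* **1**: 129–156.

Lee, J. D., Sun, Y. and Taylor, J. E. (2015). On model selection consistency of regularized M-estimators, *Electronic Journal of Statistics* **9**: 608–642.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization, *Annals of Statistics* **45**: 2455–2482.

Negahban, S. N., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers, *Statistical Science* **27**: 538–557.

Poignard, B. (2016). Asymptotic theory of the sparse group LASSO, arXiv:1611.06034.

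Simon, N., Friedman, J., Hastie, T. and Tibshirani, R. (2013). A sparse-group lasso, *Journal of Computational and Graphical Statistics* **22**: 231–245.

van de Geer, S. (2014). Weakly decomposable regularization penalties and structured sparsity, *Scandinavian Journal of Statistics* **41**: 72–86.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), *IEEE Transactions on Information Theory* **55**: 2183–2202.

Zhang, K., Peng, H., Chan, L. and Hyvärinen, A. (2009). ICA with sparse connections: Revisited, *Independent Component Analysis and Signal Separation*, Springer, pp. 195–202.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso, *Journal of Machine Learning Research* **7**: 2541–2563.

Zou, H. (2006). The adaptive lasso and its oracle properties, *Journal of the American Statistical Association* **101**: 1418–1429.

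## A Appendix

We write $\lambda$ for $\lambda_n$, and "w.h.p." for "with probability tending to 1". Hessians are measured in operator norm. By the central limit theorem, $\sqrt n\,S\to N(0,J)$.

### A.1 The inequality

**Lemma 1.** *Assume C1 to C3. There are $m>0$ and a closed ball $U$ of radius $\tau>0$ about $B^0$, neither depending on $n$ or $\lambda$, such that w.h.p. the following holds. For all $A,B\in U$ with $A_W=0$,*

$$\frac{\mathbf P(A)-\mathbf P(B)}n\ \ge\ m\|B-A\|^2-r(A)^\top(B-A)_V+\big[\lambda G(B_W)-\psi_W(A)^\top B_W\big],\tag{4}$$

*where $r(A)=\psi_V(A)-\lambda s(A)$.*

*Proof.* Let $4m$ be the smallest eigenvalue of $J$. By C3 and the law of large numbers, there is a constant $L$ such that w.h.p., on a fixed ball about $B^0$,

$$\|J_n-J\|\le m,\qquad\|\nabla\psi(B)+J_n\|\le L\|B-B^0\|.\tag{5}$$

Shrink the radius $\tau$ of the ball so that $L\tau\le m$ and $\tau<\min_V|b^0_{jk}|$. The eigenvalues of $\nabla\psi$ are then at most $-2m$ on $U$, so

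$$l(B)/n\le l(A)/n+\psi(A)^\top(B-A)-m\|B-A\|^2.$$

Erasing entries of a row does not increase its norm, and $R$ is convex. Hence

$$R(B)\ge R(B_V,0)+G(B_W)\ge R(A)+s(A)^\top(B-A)_V+G(B_W).$$

Subtracting $\lambda$ times the last display from the one before it gives (4). ∎

From now on we work on the event (5). Integrating its second bound gives, on $U$,

$$\psi(B)=S-J_n(B-B^0)+O(\|B-B^0\|^2).\tag{6}$$

The function $\mathbf P$ is continuous and strictly concave on $U$. Let $\widehat B$ be its unique maximizer there, and put $h=\widehat B-B^0$. Any local maximizer lying in $U$ equals $\widehat B$. The left side of (4) is at most zero when $B=\widehat B$.

### A.2 Proofs of Theorems 1 to 3

**Proof of Theorem 1.** Take $A=B^0$ and $B=\widehat B$ in (4), and drop the term $\lambda G\ge0$. This gives

$$m\|h\|^2+\mathbf c^\top h_V\le S^\top h.\tag{7}$$

Thus $\|h\|\le(\|S\|+\|\mathbf c\|)/m=O_P(n^{-1/2}+a_n)$. If $\lambda\le\lambda_0:=m\tau/(2\|\mathbf s\|)$, then $\|h\|<\tau$ w.h.p., so $\widehat B$ is a local maximizer.

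It remains to treat the indices with $\lambda>\lambda_0$ in the NIG model. There $a_n$ is bounded away from zero, so any local maximizer of size $O_P(1)$ will do. The $f_j$ are bounded, $|\det B|\le\|B\|^p$ and $R(B)\ge\|B\|$. Hence $\mathbf P(B)/n\le C_0-\lambda\|B\|/2$ for a constant $C_0$. The continuous function $e^{\mathbf P}$ therefore has a global maximizer $\bar B$. From $\mathbf P(\bar B)\ge\mathbf P(B^0)$ and the law of large numbers,

$$\|\bar B\|\le2R(B^0)+2\,|C_0-l(B^0)/n|/\lambda_0=O_P(1).\qquad∎$$

**Proof of Theorem 2.** Take $A=(\mathbf b^*,0)$. By (6) and (1), $\psi(A)=o_P(\lambda)$. Since $G(u)\ge\alpha\|u\|$, w.h.p. the bracket in (4) is nonnegative for all $B$. The matrices $B=(\mathbf b^*,u)$ with $\|u\|\le C/\sqrt n$ lie in $U$ w.h.p., and for them (4) gives

$$\mathbf P(\mathbf b^*,0)-\mathbf P(\mathbf b^*,u)\ge nm\|u\|^2.\qquad∎$$

**Proof of Theorem 3.** Consider any random matrix of the form

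$$A=\big(\mathbf b-\lambda I^{-1}\mathbf s+o_P(\lambda),\ 0\big).\tag{8}$$

It lies in $U$ w.h.p., and (6) gives $\psi_W(A)/\lambda\to\mathbf w$ in probability. By C4, the positively homogeneous function $G(u)-\mathbf w^\top u$ has a positive minimum on the unit sphere. So w.h.p. the bracket in (4) is nonnegative, and $B=\widehat B$ gives

$$m\|\widehat B-A\|^2\le r(A)^\top(\widehat B-A)_V.\tag{9}$$

First take the Newton step $A=(\mathbf b+d,0)$, where $d=(I_n+K)^{-1}(S_V-\mathbf c)$. It has the form (8), because $I_n+K\to I$ in probability and $S=o_P(\lambda)$. By (6) and the smoothness of $s$,

$$r(A)=S_V-I_nd-\mathbf c-Kd+O_P(\lambda^2)=O_P(\lambda^2).$$

Now (9) gives $\widehat{\mathbf b}-\mathbf b=d+O_P(\lambda^2)$, which is (2).

Consequently $A=(\widehat{\mathbf b},0)$ also has the form (8). For this $A$ the right side of (9) vanishes, so $\widehat B_W=0$ w.h.p. The entries of $\widehat B$ in $V$ are nonzero by the choice of $\tau$.

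Under C5, both $\lambda^2$ and $(I_n-I)(\widehat{\mathbf b}-\mathbf b)=O_P(n^{-1/2}\lambda)$ are $o_P(n^{-1/2})$. By (2), the left side of (3) is then $\sqrt n\,S_V+o_P(1)$, which converges to $N(0,I)$. ∎

### A.3 Proof of Proposition 1

A consistent local maximizer equals $\widehat B$ w.h.p., and $h=O_P(\lambda)$ by Theorem 1. Since $\widehat B$ is interior to $U$ w.h.p., it satisfies $\psi_V(\widehat B)=\lambda s(\widehat B)$. With (6) this gives

$$S_V-(J_nh)_V=\mathbf c+O_P(\lambda^2).\tag{10}$$

**(a)** If $h=O_P(n^{-1/2})$, then (10) gives $\lambda\mathbf s=o_P(\lambda)$, which is false. Next, (7) gives $\mathbf s^\top h_V\le\|S\|\|h\|/\lambda=o_P(\lambda)$. Since $Kh_V=O_P(\lambda^2)$,

$$\mathbf s^\top I^{-1}\{(K-I)h_V+\mathbf c\}\ge\lambda\{\mathbf s^\top I^{-1}\mathbf s-o_P(1)\}.$$

The claim follows from $\mathbf s^\top I^{-1}\mathbf s>0$ and $\sqrt n\,\lambda\to\infty$.

**(b)** Sufficiency is Theorem 3. Conversely, suppose that (3) holds, and call its left side $T_n$. By (10) and C5,

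$$T_n=\sqrt n\,(S_V-J_{VW}h_W)+o_P(1).\tag{11}$$

We first show that $h_W=o_P(n^{-1/2})$. By (3), $A=(\widehat{\mathbf b},0)$ has the form (8), so $\psi_W(A)/\lambda\to\mathbf w$ in probability. For this $A$ and $B=\widehat B$, inequality (4) forces the bracket to be at most zero. Hence w.h.p.

$$D_n:=\sqrt n\,\mathbf w^\top h_W\ge\tfrac\alpha2\sqrt n\,\|h_W\|.$$

Let $Y_n=\sqrt n\,\mathbf s^\top I^{-1}S_V$. Multiplying (11) by $\mathbf s^\top I^{-1}$ shows that $Y_n-D_n$ and $Y_n$ have the same normal limit. The bounded variable $\arctan Y_n-\arctan(Y_n-D_n)$ thus has mean tending to zero. It is nonnegative w.h.p., so it tends to zero in probability. Both arguments are tight, which gives $D_n=o_P(1)$ and hence $h_W=o_P(n^{-1/2})$.

Now (10) yields $h_V=I^{-1}(S_V-\mathbf c)+o_P(n^{-1/2})$, and (6) yields

$$\psi_W(\widehat B)=\lambda\mathbf w+\xi+o_P(n^{-1/2}),\qquad\xi=S_W-J_{WV}I^{-1}S_V.$$

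By C2, $\sqrt n\,\xi$ has a centred nonsingular normal limit.

Fix $u\ne0$. The one-sided derivative of $R$ at $\widehat B$ in the direction $(0,u)$ is at most $G(u)+O(\|h_W\|)$. Indeed, the lasso terms and the rows that vanish in $B^0$ contribute at most $G(u)$, by the triangle inequality. The norm of any other row has derivative $\sum_{k:(j,k)\in W}\widehat b_{jk}u_{jk}/\|\widehat b_j\|=O(\|h_W\|)$. As $\widehat B$ is a local maximizer,

$$u^\top\psi_W(\widehat B)\le\lambda G(u)+o_P(n^{-1/2}).$$

If $\mathbf w^\top u\ge G(u)$, this gives $\sqrt n\,u^\top\xi\le o_P(1)$, contradicting the normal limit of $\sqrt n\,\xi$. So C4 holds. ∎

### A.4 The conditions in the NIG model

An NIG density of finite variance is positive, bounded and has exponential tails. Its logarithm is

$$\text{const}+\beta z+\log K_1(\phi q)-\log q,\qquad q=\sqrt{\delta^2+(z-\mu)^2},$$

where $\delta>0$, $|\beta|<\phi$ and $K_1$ is the modified Bessel function. All derivatives of $q$ are bounded. The standard relations $2K_\nu'=-K_{\nu-1}-K_{\nu+1}$ and $K_\nu(t)/K_1(t)\to1$ as $t\to\infty$ show that each derivative of $\log K_1$ is bounded on $[\phi\delta,\infty)$. Hence the first three derivatives of $\log f_j$ are bounded.

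It follows that, uniformly near the invertible matrix $B^0$, the function $\log g$ and its derivatives of order at most three are $O((1+\|x\|)^3)$. Also $g(x,B)=O(e^{-\eta\|x\|})$ there, for some $\eta>0$. This proves C3, the moment condition in C5, and the integrability of $\log g(\mathbf X,B^0)$. It also justifies differentiating $\int g(x,B)\,dx=1$ twice under the integral, which gives C1.

For C2, put $\chi_j=-(\log f_j)'$ and suppose that the score in a direction $FB^0$ vanishes almost surely. By continuity,

$$\operatorname{tr}F-\sum_{j,k}F_{jk}\,\chi_j(z_j)\,z_k=0\quad\text{for all }z\in\mathbb R^p.$$

For $j\ne k$, differentiating in $z_j$ and $z_k$ gives $F_{jk}\chi_j'(z_j)+F_{kj}\chi_k'(z_k)=0$. The function $\chi_j$ is bounded and not constant, so $\chi_j'$ is not constant, and therefore $F_{jk}=0$. What remains is $\sum_jF_{jj}\{1-z_j\chi_j(z_j)\}=0$. Since $z\chi_j(z)$ is not constant, each $F_{jj}$ is zero. Thus $F=0$, and $J$ is positive definite. ∎
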